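# Saddle points that attract a globally convergent trust-region method for self-consistent field calculations

Claude

*Autonomous unpublished manuscript*

The trust-region method of Francisco, Martínez, and Martínez for closed shell Hartree–Fock calculations tries a fixed-point step at each iteration and takes a projected gradient step if the energy does not decrease enough. Its limit points are known to be stationary. We show that, for the unaccelerated method, this cannot be strengthened to convergence to local minimizers, even for generic integrals and random initial points. Given the sufficient decrease parameter, an integer $p\geqslant1$, and a probability less than one, we construct a basis of $p+4$ contracted Gaussians for the helium atom in which the method converges, with at least that probability, to a nondegenerate Aufbau saddle point of index $p$. The failure persists under small perturbations of the integrals and small relative errors in the steps. If the fixed-point trial is removed, the method finds the global minimizer of the same problem from almost every initial point. With $K$ basis functions, a saddle point of index $K-3$ can attract an open set. This index is the largest possible for local attraction in two-electron problems, under a concavity assumption and nondegeneracy conditions. The basis sets are artificial, but all their integrals are true kinetic and Coulomb integrals.

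## I. INTRODUCTION

A self-consistent field (SCF) calculation is usually meant to minimize an energy, but the equations it solves express only stationarity. Calculations that end at saddle points are well documented, and both random perturbation of the orbitals and second-order methods have been proposed as remedies.$^{1,2}$

Francisco, Martínez, and Martínez$^3$ introduced a trust-region algorithm for the restricted Hartree–Fock problem, whose unaccelerated version they call GTR. Each iteration first tries the classical fixed-point step. If that step fails a sufficient decrease test, a projected gradient step is taken. They proved that all limit points are stationary, whatever the initial point. Nothing more can hold for every initial point, since the initial point may itself be a saddle. The natural improvement would be convergence to a local minimizer from *almost every* initial point, at least when all stationary points are nondegenerate.

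There are good reasons to expect this. GTR decreases the energy, and an Aufbau saddle point is unstable for each of its two steps.$^{4,5}$ Almost sure avoidance of strict saddle points holds for many methods that iterate one smooth map,$^6$ and for the adaptive compression method on linear Hartree–Fock-like equations.$^7$ Muşat and Boumal recently proved it for gradient descent with suitable prescribed step sequences,$^8$ and with a line search modified so that the step size eventually becomes constant.$^9$ They point out that the available theory does not cover methods that keep selecting their iteration map according to the current point.

In the negative direction, it is known that trust-region methods with inexact Hessians have only first-order guarantees (see Ref. 10 for a recent discussion). This does not tell how large the basin of a saddle point can be for a given method. The closest example known to us is Remark 6 of Ref. 9. There a gradient step sends an open set exactly onto a saddle point, and the effect disappears after a generic change of the step size.

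We prove that the expected improvement is false for GTR. The examples have the following features:

(1) They are Hartree–Fock problems for the helium atom, with five or more Gaussian basis functions designed for the purpose.

(2) The energy has the fewest stationary points that topology allows, and its only local minimizer is the global one.

(3) The limit is a saddle point of any prescribed index. It attracts the core Hamiltonian guess and any prescribed fraction, less than one, of all initial points.

(4) The failure survives small perturbations of the integrals, random choices of the spectral parameter, and small relative errors in every step.

Three known ideas enter the construction. Unstable linear systems can sometimes be stabilized by state-dependent switching.$^{11}$ One scalar feedback can stabilize several unstable modes.$^{12}$ A Hamiltonian can be encoded in a basis made of well separated Gaussians, as O'Gorman *et al.* did for Hubbard models.$^{13}$ The difficulty here is that the switching rule cannot be designed, because it is the algorithm's own energy test.

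Section II describes the mechanism. Section III linearizes the algorithm, and Sec. IV constructs a trap for the linearized iteration. Section V states the main theorem and proves the converse result on the index. Conclusions are drawn in Sec. VI. The appendixes give the definitions, the passage to the nonlinear problem, and the construction of the basis.

## II. OVERVIEW OF THE CONSTRUCTION

Near the saddle point, one coordinate acts as a timer. The fixed-point step multiplies it by a large negative number, so this step is rejected unless the timer is very small. Gradient steps then run the timer down. When it reaches a threshold, one fixed-point step is accepted and the timer is reset.

We couple the timer weakly to the other coordinates. The threshold, and hence the number of gradient steps in each cycle, then depends on a linear functional that we may choose. A suitable choice stabilizes all directions of negative curvature, and each cycle reduces the distance to the saddle point by a fixed factor.

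This requires the Hessian of the energy and the virtual block of the Fock matrix to be prescribed independently. For two electrons, one can add terms to the Fock matrix that annihilate the current orbital and so leave the energy unchanged. A further term of this kind sends nearly every initial point into the trap in one iteration. Finally, up to scaling and multiples of the identity, all such data can be approximated by the integrals of a Gaussian basis.

## III. THE TWO ITERATIONS NEAR A STATIONARY POINT

We consider two electrons and an orthonormal basis of $K$ real functions. The feasible set is the unit sphere $\Omega\subset\mathbb R^K$. The Fock matrix and the energy are (see Appendix A)

$$F(x)=H+G(xx^T),\qquad f(x)=x^T[H+F(x)]x,$$

and $\nabla f(x)=4F(x)x$. The points $x$ and $-x$ have the same density matrix. We identify them when counting stationary points and when speaking of convergence.

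Given $\alpha\in(0,1/2)$, GTR proceeds from $x=x^k$ as follows. This is Algorithm 5.1 of Ref. 3 without acceleration, with every iteration starting as type 1.

*Type 1.* Let $\hat x$ be a unit eigenvector for the lowest eigenvalue $\varepsilon$ of $F(x)$, and let $Q=2[\varepsilon-x^TF(x)x]$. Stop if $Q=0$. Set $x^{k+1}=\hat x$ if

$$\Theta:=\tfrac12\,[f(\hat x)-f(x)-\alpha Q]\leqslant0. \tag{1}$$

*Type 2.* Otherwise, for $t=0,1,2,4,\ldots$, minimize
$$Q_t(\hat x)=\nabla f(x)^T(\hat x-x)+\tfrac12(1+t)\sigma_k|\hat x-x|^2$$
on $\Omega$. Stop if the minimum is zero. Accept the first minimizer for which $f(\hat x)-f(x)\leqslant\alpha Q_0(\hat x)$.

Here $\sigma_0>0$ is given. For $k\geqslant1$, the spectral parameter $\sigma_k$ is the projection onto $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$ of
$$(x^k-x^{k-1})^T[\nabla f(x^k)-\nabla f(x^{k-1})]\,/\,|x^k-x^{k-1}|^2 .$$

In our examples $f$ is concave on the unit ball, as happens whenever $H$ is sufficiently negative relative to $G$. Then $\sigma_k=\sigma_{\min}$ for $k\geqslant1$. Moreover, for any $\sigma_k>0$ the trial $t=0$ is accepted, because $f(\hat x)-f(x)\leqslant Q_0(\hat x)\leqslant0$. The type 2 step is therefore

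$$x\longmapsto\frac{\sigma_kx-4F(x)x}{|\sigma_kx-4F(x)x|}. \tag{2}$$

Let $x^*$ be stationary, with $F(x^*)x^*=\varepsilon^*x^*$, and let $4B$ be the Hessian of $f|_\Omega$ at $x^*$. The *index* of $x^*$ is the number of negative eigenvalues of $B$. The point is *nondegenerate* if $B$ is invertible. In the concave case $\varepsilon^*\leqslant0$, and the derivative of Eq. (2) on the tangent space at $x^*$ is

$$I-\frac{4B}{\sigma_k-4\varepsilon^*}=\frac{\Pi\,[\sigma_kI-\nabla^2f(x^*)]}{\sigma_k-4\varepsilon^*}, \tag{3}$$

where $\Pi$ is the projector onto $(x^*)^\perp$. This operator is positive definite. It has an eigenvalue greater than one if the index is positive.

We call $x^*$ a *strict Aufbau point* if $\varepsilon^*$ is the lowest eigenvalue of $F(x^*)$ and is simple. The restriction $\Gamma$ of $F(x^*)-\varepsilon^*I$ to $(x^*)^\perp$ is then positive definite. The first formula below is classical.$^{4,5}$

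**Lemma 3.1.** *Let $x^*$ be a strict Aufbau point, and give the point $(x^*+u)/|x^*+u|$ the coordinate $u\perp x^*$. Then the type 1 trial point has coordinate $\hat u+O(|u|^2)$, where $\hat u=u-\Gamma^{-1}Bu$, and*
$$\Theta=\hat u^TB\hat u-u^TBu+\alpha\,u^TB\Gamma^{-1}Bu+O(|u|^3).$$

*Proof.* Let $\delta F$ be the first-order variation of $F$. Linearizing the tangential part of $F(x)x$ gives $Bu=\Gamma u+\Pi\,\delta F\,x^*$. Linearizing the eigenvector equation gives $0=\Gamma\hat u+\Pi\,\delta F\,x^*$. Subtraction yields $\hat u$. For the second formula, use $f(x)-f(x^*)=2u^TBu+O(|u|^3)$ and
$$Q=-2(x-\hat x)^T[F(x)-\varepsilon I](x-\hat x)=-2(u-\hat u)^T\Gamma(u-\hat u)+O(|u|^3).\qquad\square$$

Suppose that $B$ is diagonal and invertible. We use the scaled coordinate $\xi=|B|^{1/2}u$ and put $J=\operatorname{sign}B$ and $P=|B|^{1/2}\Gamma^{-1}|B|^{1/2}$. The linearized trial step, the quadratic part of $f/2$, and the quadratic part of $\Theta$ become, respectively,

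$$M=I-PJ,\qquad q(\xi)=\xi^TJ\xi,\qquad \Phi(\xi)=q(M\xi)-q(\xi)+\alpha\,\xi^TJPJ\xi. \tag{4}$$

Every positive definite $P$ arises from some positive definite $\Gamma$.

## IV. A TRAP FOR THE LINEARIZED ITERATION

When the type 2 steps are short, the linearized algorithm follows the flow $e^{-tB}$ while $\Phi>0$ and applies $M$ when $\Phi$ vanishes. This motivates the following definition.

**Definition 4.1.** Let $B$ be an invertible diagonal $n\times n$ matrix and let $P$ be positive definite. A *trap* for $(B,P)$ consists of a nonempty compact set $\mathcal C\subset\mathbb R^n\setminus\{0\}$, a time $T>0$, and an open set
$$\mathcal U\subset\{\beta v:\ v\in\mathcal C,\ 0<|\beta|\leqslant1/2\}$$
such that, for all $v\in\mathcal C$:

(a) $\Phi(v)>0>\Phi(e^{-TB}v)$;

(b) if $0\leqslant t\leqslant T$ and $\Phi(e^{-tB}v)=0$, then $Me^{-tB}v\in\mathcal U$.

By the intermediate value theorem, $\mathcal U$ is nonempty.

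**Theorem 4.1.** *Let $\alpha\in(0,1/2)$ and $p\geqslant1$. For every sufficiently large $\lambda$ and*
$$B=\operatorname{diag}(\lambda,1,-1,-2,\ldots,-p),$$
*there is a positive definite $P$ such that $(B,P)$ has a trap.*

*Proof.* Write $\xi=(y,z)$, where $y$ is the timer and $z=(z_0,\ldots,z_p)$.

*Step 1. The variables $z$.* Let $B_0=\operatorname{diag}(1,-1,\ldots,-p)$. Let $P_0$ have diagonal $(5/4,1,\ldots,1)$, entries $\theta$ in the positions $(0,j)$ and $(j,0)$ for $j\geqslant1$, and zeros elsewhere. Define $J_0$, $M_0$, and $\Phi_0$ as in Eq. (4), and put $L=e^{-B_0}M_0$. For $\theta=0$,
$$L=\operatorname{diag}\bigl(-1/(4e),\,2e,\ldots,2e^p\bigr),\qquad \Phi_0(1,0,\ldots,0)=-\tfrac{15}{16}+\tfrac54\alpha<0.$$
So, for small $\theta>0$, the matrix $P_0$ is positive definite, $M_0$ is invertible, and there are $s$, $z^*$, and $Y>0$ with
$$Lz^*=-sz^*,\qquad 0<s<\tfrac14,\qquad z_0^*=1,\qquad \Phi_0(z^*)=-Y^2 .$$
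Row $j\geqslant1$ of the eigenvalue equation gives $z_j^*=\theta e^j/(2e^j+s)$.

Define $\pi z=(z_j-z_j^*z_0)_{j=1}^p$, and $\iota\zeta=(0,\zeta)$ for $\zeta\in\mathbb R^p$. Thus $z=z_0z^*+\iota\pi z$ and $\pi z^*=0$. Put $\bar L=\pi L\iota$ and $b=\pi B_0z^*$, so that $b_j=-(j+1)z_j^*$.

As $\theta\to0$, the matrix $\bar L$ tends to $\operatorname{diag}(2e,\ldots,2e^p)$ and $b/\theta$ tends to a vector with no zero entry. By the Vandermonde determinant, we may fix $\theta>0$ so that $b,\bar Lb,\ldots,\bar L^{p-1}b$ are independent and $\det\bar L>1$. Then $\bar L^{-1}b,\ldots,\bar L^{-p}b$ are also independent. By pole assignment (Appendix A), there is $h\in\mathbb R^p$ such that all eigenvalues of
$$Z=-s\bar L^{-1}(I-bh^T/Y)$$
equal $-2$. Taking determinants gives $1-h^Tb/Y=(2/s)^p\det\bar L>1$. Hence

$$h^Tb<0. \tag{5}$$

*Step 2. The limiting return map.* For $y>0$ and $\zeta\in\mathbb R^p$, define
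$$\hat\zeta(\rho)=-\bar L\zeta/s-\rho b,\qquad \ell(\rho)=ye^{-\rho}-h^T\hat\zeta(\rho).$$
By Eq. (5), $\ell'\leqslant h^Tb<0$. The equation $\ell(\rho)=Y$ therefore has a unique root $\hat\rho$, which is smooth in $(y,\zeta)$. Set
$$\Psi(y,\zeta)=(Y,\hat\zeta(\hat\rho)).$$
This map fixes $(Y,0)$, where $\hat\rho=0$. At that point, with $y$ held fixed, the differentials of $\hat\rho$ and of $\zeta^+=\hat\zeta(\hat\rho)$ satisfy
$$Y\,d\hat\rho=-h^Td\zeta^+,\qquad d\zeta^+=-\bar L\,d\zeta/s-b\,d\hat\rho .$$
Thus $d\zeta^+=Z^{-1}d\zeta$. The first component of $\Psi$ is constant, so the eigenvalues of $\Psi'(Y,0)$ are $0$ and $-1/2$.

Let $\rho_2>0$ be the zero of $\ell$ for $(y,\zeta)=(Y,0)$. Take a norm in which $\Psi'(Y,0)$ is a contraction. A sufficiently small closed ball $\mathcal B$ centered at $(Y,0)$ satisfies

$$\Psi(\mathcal B)\subset\operatorname{int}\mathcal B,\qquad\text{and}\qquad y\geqslant Y/2,\quad |\ell(\rho_2)|<Y/2\quad\text{on }\mathcal B. \tag{6}$$

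*Step 3. The timer.* From now on $\lambda\to\infty$, and all estimates are uniform on $\mathcal B$. Put $m=se^\lambda$, $d=\pi^Th$, and
$$P=\begin{bmatrix}1+m&-\lambda(J_0d)^T\\-\lambda J_0d&P_0\end{bmatrix}.$$
This matrix is positive definite for large $\lambda$, because $m/\lambda^2\to\infty$. Equation (4) gives

$$M(y,z)=(-my+\lambda d^Tz,\ M_0z+\lambda yJ_0d), \tag{7}$$

$$\Phi(y,z)=(my-\lambda d^Tz)^2+\Phi_0(z)+O(my^2+\lambda|y||z|). \tag{8}$$

Define $v(y,\zeta)=\bigl(y,\,-M_0(z^*+\iota\zeta/\lambda)\bigr)$ and
$$\mathcal C=v(\mathcal B),\qquad T=1+\rho_2/\lambda,\qquad \mathcal U=\{\beta v(y,\zeta):(y,\zeta)\in\operatorname{int}\mathcal B,\ 0<|\beta|<1/2\}.$$
The set $\mathcal U$ is open, since $(\beta,y,\zeta)\mapsto\beta v(y,\zeta)$ is a diffeomorphism onto an open set for $\beta\neq0$.

Write $t=1+\rho/\lambda$, with $-\lambda\leqslant\rho\leqslant\rho_2$, and $(y(t),z(t))=e^{-tB}v(y,\zeta)$. Then

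$$my(t)=sye^{-\rho},\qquad z(t)=e^{-\rho B_0/\lambda}(sz^*-L\iota\zeta/\lambda). \tag{9}$$

The vector $z(t)$ is bounded. Since $d^Tz^*=0$, we have $\lambda d^Tz(t)=O(1+|\rho|)$. The remainder in Eq. (8) is $O(\lambda/m)\,e^{-2\rho}$. Consequently there is $\rho_1>0$, independent of large $\lambda$, such that the square in Eq. (8) dominates and $\Phi>0$ for $-\lambda\leqslant\rho\leqslant-\rho_1$. In particular, $\Phi>0$ at $t=0$.

On $[-\rho_1,\rho_2]$, Eqs. (8) and (9) give, uniformly,

$$z(t)\to sz^*,\quad \lambda\pi z(t)\to s\hat\zeta(\rho),\quad my(t)-\lambda d^Tz(t)\to s\ell(\rho),\quad \Phi\to s^2[\ell(\rho)^2-Y^2]. \tag{10}$$

By Eq. (6), $\Phi<0$ at $t=T$. This proves (a).

On the same interval $\ell>-Y/2$. Hence any zero of $\Phi$ has $\ell(\rho)=Y+o(1)$, and so $\rho=\hat\rho+o(1)$. At such a zero put
$$\tilde z=z(t)+\lambda y(t)M_0^{-1}J_0d=z(t)+O(\lambda/m).$$
Equation (7) becomes
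$$M(y(t),z(t))=-\tilde z_0\;v\!\left(\frac{my(t)-\lambda d^Tz(t)}{\tilde z_0},\ \frac{\lambda\pi\tilde z}{\tilde z_0}\right).$$
By Eq. (10), $\tilde z_0\to s$ and the argument of $v$ tends uniformly to $\Psi(y,\zeta)$. The compact set $\Psi(\mathcal B)$ lies in $\operatorname{int}\mathcal B$, so (b) holds for large $\lambda$. □

## V. MAIN RESULTS

### A. Attracting saddle points

By a *Gaussian basis* we mean an orthonormal set of real functions, each a finite linear combination of $s$-type Gaussians. Their centers need not be at the nucleus.

**Theorem 5.1.** *Let $\alpha\in(0,1/2)$, $p\geqslant1$, and $\delta\in(0,1)$. There is a Gaussian basis of $K=p+4$ functions in which the restricted Hartree–Fock problem for the helium atom has the following properties, for all $\sigma_0>0$ and $0<\sigma_{\min}<\sigma_{\max}<\infty$.*

(1) *There are exactly $K$ stationary points. They are nondegenerate, with indices $0,1,\ldots,K-1$. The point $x^*$ of index $p$ is a strict Aufbau point. The function $f$ is concave on the unit ball.*

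(2) *If the last component of $x^0$ has absolute value at least $\delta$, then GTR converges R-linearly to $x^*$ and takes infinitely many steps of each type. The core Hamiltonian guess satisfies this condition. A uniformly distributed $x^0\in\Omega$ satisfies it with probability at least $1-\delta\sqrt K$.*

(3) *There is $\eta_1>0$ such that (2) remains true when the $\sigma_k$ are chosen arbitrarily in $[\sigma_{\min},\sigma_{\max}]$ and each accepted point $\hat x$ is replaced by any point of $\Omega$ within distance $\eta_1\min_\pm|\hat x\pm x^k|$ of it.*

(4) *If the type 1 trial is always skipped, the method converges to the global minimizer from almost every $x^0$.*

(5) *Properties (1)–(4) hold for all pairs $(H,G)$ in a neighborhood of the pair defined by the basis.*

*There is also a Gaussian basis of $K=p+3$ functions with property (1), such that every neighborhood of $x^*$ contains a nonempty open set of initial points whose GTR iterates stay in that neighborhood and converge to $x^*$.*

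The proof is in Appendix B. The variant in (4) is one of those allowed in Ref. 3. Thus adding the fixed-point trial, which is accepted only when it lowers the energy, can reduce the probability of finding the minimizer from one to an arbitrarily small number. In the last assertion the index is $K-3$, so the Hessian has only two positive eigenvalues.

### B. The largest index

The construction uses two directions of positive curvature, namely the timer and $z_0$. The next result shows that one is not enough.

**Theorem 5.2.** *Consider any two-electron problem with $K\geqslant3$. Let $x^*$ be a nondegenerate strict Aufbau point of index at least $K-2$. Assume that $\alpha-1$ is not an eigenvalue of $M$.*

(1) *In any infinite GTR sequence that converges to $x^*$, all but finitely many steps have the same type.*

(2) *If $f$ is concave on the unit ball, there is a neighborhood of $x^*$ such that the initial points whose iterates stay in it and converge to, or stop at, $x^*$ form a set of measure zero.*

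*Proof.* Diagonalize $B$ and $\Gamma$ simultaneously by congruence. Then $M$ is diagonal, with entries less than one in directions of positive curvature and greater than one in the others. Put
$$\varphi(\mu)=(\mu-1)(\mu+1-\alpha)=\mu^2-1+\alpha(1-\mu).$$
If the index is $K-2$, we may write
$$q=y^2-\sum_jw_j^2,\qquad M=\operatorname{diag}(\mu_0,\mu_1,\ldots),\qquad \Phi=\varphi_0y^2-\sum_j\varphi_jw_j^2,$$
where $\varphi_j=\varphi(\mu_j)$ and the sums run over $j\geqslant1$. For these $j$ we have $\mu_j>1$ and $\varphi_j>0$. Also $\mu_0<1$ and, by assumption, $\varphi_0\neq0$. If the index is $K-1$, the variable $y$ is absent.

If $y$ is absent or $\varphi_0<0$, then $\Phi$ is negative definite. All steps near $x^*$ are then of type 1, and (2) follows from the center-stable manifold theorem (Appendix A).

Suppose now that $\varphi_0>0$, so that $\mu_0<\alpha-1<0$. If (1) fails, then infinitely often a step of type 1 from $\xi^k$ is followed by one of type 2. The energies never fall below $f(x^*)$. By Lemma 3.1, a limit point $\xi=(y,w)$ of these vectors $\xi^k/|\xi^k|$ satisfies
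$$\Phi(\xi)\leqslant0,\qquad\Phi(M\xi)\geqslant0,\qquad q(M\xi)\geqslant0 .$$
The last inequality forces $y\neq0$. With $b_j=\mu_j^2w_j^2/(\mu_0^2y^2)$, the last two inequalities read $\sum b_j\varphi_j\leqslant\varphi_0$ and $\sum b_j\leqslant1$.

Note that $\mu_j^2>1+\varphi_j$ for $j\geqslant1$, whereas $\mu_0^2<1+\varphi_0$. The function $t/(1+t)$ is concave and increasing on $[0,\infty)$ and vanishes at zero. So $\Phi(\xi)\leqslant0$ and Jensen's inequality give
$$\varphi_0\leqslant\mu_0^2\sum_jb_j\frac{\varphi_j}{\mu_j^2}\leqslant\mu_0^2\sum_jb_j\frac{\varphi_j}{1+\varphi_j}\leqslant\frac{\mu_0^2\varphi_0}{1+\varphi_0}<\varphi_0 .$$
This contradiction proves (1).

Under concavity only three iteration maps occur: the type 1 map, and Eq. (2) with $\sigma_0$ or $\sigma_{\min}$. At $x^*$ each has an invertible derivative with an eigenvalue greater than one. Choose a neighborhood on which all three are diffeomorphisms onto their images. By (1) and the center-stable manifold theorem, each sequence considered in (2) has a term in a fixed null set. The preimages of that set under the countably many finite compositions of the three restricted maps are null. □

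## VI. CONCLUSIONS

The stationarity theorem of Ref. 3 cannot be upgraded to a theorem on local minimizers by assuming generic integrals, a random initial point, nondegeneracy, or a gap at the limit. No positive lower bound on the probability of reaching a minimizer holds over all basis sets, even for helium with five functions. The cause is the acceptance test itself, which acts as a stabilizing feedback.

The results are existence theorems in exact arithmetic. The bases depend on $\alpha$ and are very diffuse, and the energy differences are small. We have not estimated the constants, and we make no claim about how often the effect occurs in standard bases. We also make no claim about the version accelerated by DIIS, although any theorem covering all the accelerations permitted in Ref. 3 must cover the unaccelerated method. Whether Theorem 5.2(2) holds without concavity remains open.

## APPENDIX A: DEFINITIONS AND NOTATION

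### 1. The Fock matrix

For a helium nucleus at the origin and orthonormal functions $g_1,\ldots,g_K$,
$$H_{ij}=\int\Bigl(\tfrac12\nabla g_i\cdot\nabla g_j-\frac{2g_ig_j}{|r|}\Bigr)dr,\qquad (ij|kl)=\iint\frac{g_i(r)g_j(r)\,g_k(r')g_l(r')}{|r-r'|}\,dr\,dr',$$
$$G(D)_{ij}=\sum_{k,l}\,[2(ij|kl)-(il|kj)]\,D_{kl}.$$
The map $G$ is linear and self-adjoint on symmetric matrices. By a *pair* $(H,G)$ we mean any symmetric matrix together with any such map. These maps correspond bijectively to the forms $y^TG(xx^T)y$ that are quadratic in each of $x,y$ and symmetric under their exchange. The core Hamiltonian guess is a lowest eigenvector of $H$.

### 2. Results used

(1) *Global convergence* (Ref. 3, Theorem B.4). With or without the type 1 trial, the algorithm stops only at stationary points, and all its limit points are stationary.

(2) *Pole assignment* (Ref. 12). Let $E$ be a real $p\times p$ matrix. If $b,Eb,\ldots,E^{p-1}b$ are independent, then every real monic polynomial of degree $p$ is the characteristic polynomial of $E+bh^T$ for some $h\in\mathbb R^p$.

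(3) *Center-stable manifold theorem* (Ref. 14, Theorem 5.1, as stated in Ref. 9, Theorem 5). Suppose that the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than one. Then the points whose orbits stay in a sufficiently small neighborhood of the fixed point form a null set.

(4) *Avoidance of unstable fixed points* (Ref. 6, Theorem 2). If a $C^1$ self-map of a manifold has an everywhere invertible derivative, the points whose orbits converge to fixed points of the kind in (3) form a null set.

## APPENDIX B: CONVERGENCE TO THE SADDLE POINT

Fix $(B,P)$ and its trap from Theorem 4.1, with $n=p+2$ and $\lambda>1$.

### 1. Stability of a trap

We add one coordinate. For $\xi=(u,w)\in\mathbb R^n\times\mathbb R$ and $a\geqslant1$, put
$$B_a=\operatorname{diag}(B,a),\qquad M^+\xi=(Mu,0),\qquad\Phi^+(\xi)=\Phi(u)-(1-\alpha)w^2 .$$
The last two are the objects of Eq. (4) for the matrices $B_a$ and $\operatorname{diag}(P,1)$.

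**Lemma B.1.** *There are $\eta\in(0,1)$, $C_0>0$, and an open set $\mathcal U^+\supset\mathcal U\times\{0\}$ with the following property for all $a\geqslant1$, $\beta>0$, and $\tau_{\min}>0$. Let $\xi^0\in\beta\,\mathcal U^+$. Suppose that, whenever $0<|\xi^k|\leqslant C_0\beta$, the next term exists and is obtained by a step of one of two kinds:*

(i) $\Phi^+(\xi^k)\leqslant\eta|\xi^k|^2$ *and* $|\xi^{k+1}-M^+\xi^k|\leqslant\eta|\xi^k|$;

(ii) $\Phi^+(\xi^k)\geqslant-\eta|\xi^k|^2$ *and* $|\xi^{k+1}-(I-\tau_kB_a)\xi^k|\leqslant\eta\tau_k|\xi^k|$, *with* $\tau_{\min}\leqslant\tau_k\leqslant\eta/a$.

*Then $0<|\xi^k|\leqslant C_0\beta$ for all $k$, both kinds occur infinitely often, and $\xi^k\to0$ R-linearly.*

*Proof.* Put $\phi_v(t)=\Phi(e^{-tB}v)$. By compactness there is $\varepsilon_0>0$ such that $\phi_v(0)\geqslant2\varepsilon_0$ and $\phi_v(T)\leqslant-2\varepsilon_0$ on $\mathcal C$, and such that the compact set
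$$\mathcal Z=\{Me^{-tB}v:\ v\in\mathcal C,\ 0\leqslant t\leqslant T,\ |\phi_v(t)|\leqslant\varepsilon_0\}$$
lies in $\mathcal U$. Let $\omega=\sqrt{\varepsilon_0}/2$ and
$$\mathcal C^+=\mathcal C\times[-\omega,\omega],\qquad\mathcal U^+=\Bigl\{(u,w):u\in\mathcal U,\ |w|<\omega|u|\big/\max_{v\in\mathcal C}|v|\Bigr\}.$$
Each point of $\mathcal U^+$ is a multiple of a point of $\mathcal C^+$ by a nonzero factor of modulus at most $1/2$.

The conditions on the steps are homogeneous, so it suffices to study one cycle starting at $\xi^0=(v,w^0)\in\mathcal C^+$. Let $t_k=\tau_0+\cdots+\tau_{k-1}$. We have $\tau_k\leqslant\eta$, $0\leqslant1-\tau_ka\leqslant1$, and $\|I-\tau_kB_a\|\leqslant1+\tau_k\|B\|$. As long as the preceding steps are of kind (ii) and $t_k\leqslant T$, the discrete Gronwall inequality gives

$$|\xi^k|\leqslant C,\qquad|u^k-e^{-t_kB}v|\leqslant C\eta,\qquad|w^k|\leqslant\omega+C\eta, \tag{B1}$$

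where $C$ depends only on the trap. Take $C_0=C$. For small $\eta$ these terms are nonzero, and
$$|\Phi^+(\xi^k)-\phi_v(t_k)|+\eta|\xi^k|^2\leqslant\varepsilon_0/2 .$$
We also take $\eta$ so small that $\phi_v$ varies by at most $\varepsilon_0/2$ on subintervals of $[0,T+1]$ of length $\eta$.

A step of kind (i) requires $\phi_v(t_k)\leqslant\varepsilon_0/2$. The first step is therefore of kind (ii). A step of kind (ii) from $t_k<T$ implies $\phi_v\geqslant-\varepsilon_0$ on $[t_k,t_{k+1}]$, and hence $t_{k+1}<T$.

It follows that a first step of kind (i) occurs at some $k\leqslant T/\tau_{\min}$, and that $|\phi_v(t_k)|\leqslant\varepsilon_0$ there. By Eq. (B1), $\xi^{k+1}$ is within $O(\eta)$ of the compact subset $\mathcal Z\times\{0\}$ of $\mathcal U^+$. For small $\eta$ it belongs to $\mathcal U^+$.

Thus each cycle has at most $1+T/\tau_{\min}$ steps and reduces the scale by a factor of at least two. Induction on the cycles completes the proof. □

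### 2. A model problem

Write $x=(x_0,x_u,x_w)\in\mathbb R\times\mathbb R^n\times\mathbb R=\mathbb R^K$ and $x_V=(x_0,x_u)$. Let $e_0$ and $e_w$ be the first and last coordinate vectors, and let $x_\perp=(x_u,x_w)$. Take $\gamma\geqslant1$ and a unit vector $c=(c_0,c_u)\in\mathbb R^{n+1}$. Put
$$a=\gamma^3,\qquad A=\operatorname{diag}(0,B,a),\qquad\Gamma=|B|^{1/2}P^{-1}|B|^{1/2}.$$
Define a self-adjoint map $R$ by

$$y^TR(xx^T)y=d_1^T(\Gamma-B)d_1+\gamma\,[c_0^2|d_2|^2-(c^Td_2)^2], \tag{B2}$$

where $d_1=x_0y_u-y_0x_u$ and $d_2=x_wy_V-y_wx_V$.

Both $d_1$ and $d_2$ are linear in $y$ and vanish at $y=x$, so $R(xx^T)x=0$. For the pair $(H,G)=(A,R)$ we therefore have
$$F(x)x=Ax,\qquad f(x)=2x^TAx,\qquad F(e_0)=\operatorname{diag}(0,\Gamma,a).$$
In particular, $e_0$ is a strict Aufbau point of index $p$. We use the chart $\xi=|B_a|^{1/2}x_\perp/x_0$, and we denote by $\mathcal T(\xi)$ the coordinate of the type 1 trial point.

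**Lemma B.2.** *There is $r>0$, independent of $\gamma$ and $c$, such that for $|\xi|\leqslant r$ the lowest eigenvalue of $F$ is simple, $\mathcal T$ and $\Theta$ are smooth, and*

$$\|\mathcal T'(\xi)-M^+\|\leqslant\eta/4,\qquad\|\Theta''(\xi)-(\Phi^+)''\|\leqslant\eta/4. \tag{B3}$$

*Proof.* For $\xi=(u,w)$ we have
$$x=\frac{(1,\,|B|^{-1/2}u,\,w/\sqrt a)}{\sqrt{\mathcal N}},\qquad \mathcal N=1+u^T|B|^{-1}u+w^2/a .$$
Substitute $y_w=\hat w/\sqrt a$ in the form $y^T[F(x)-\varepsilon I]y$. By Eq. (B2), the resulting matrix $\hat F$ is smooth in $(\xi,\varepsilon)$ and in the parameters $(1/a,\gamma/a,c)$. We let these parameters range over the compact set $[0,1]^2\times\{|c|=1\}$. At $\xi=0$,
$$\hat F=\operatorname{diag}(-\varepsilon,\ \Gamma-\varepsilon I,\ 1-\varepsilon/a).$$
The system $\hat F\,(1,y_u,\hat w)^T=0$ thus has the invertible Jacobian $\operatorname{diag}(-1,\Gamma,1)$ with respect to $(\varepsilon,y_u,\hat w)$ at the origin. The implicit function theorem gives a solution, jointly smooth in $\xi$ and the parameters, on a ball of uniform radius.

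For small $\xi$ the lower $(K-1)\times(K-1)$ block of $\hat F$ is positive definite. Since $\hat F$ is singular, it is positive semidefinite with a one-dimensional kernel. Hence $\varepsilon$ is the simple lowest eigenvalue of $F(x)$.

The functions $\mathcal T=(|B|^{1/2}y_u,\hat w)$, $f=2[q(u)+w^2]/\mathcal N$, and $Q=2\varepsilon-f$ are jointly smooth, and so is $\Theta$. By Lemma 3.1, the left sides of Eq. (B3) vanish at $\xi=0$. Uniform continuity gives $r$. □

Now fix $\beta=r/(2C_0)$ and a point $\xi_c\in\beta(\mathcal U\times\{0\})$. Choose $c$ so that $(c,0)$ has coordinate $\xi_c$. This choice does not depend on $\gamma$.

**Lemma B.3.** *For all large $\gamma$ and all $x\in\Omega$ with $|x_w|\geqslant\delta$, every type 1 trial point has $Q<0$, $\Theta<0$, and coordinate in $\beta\,\mathcal U^+$.*

*Proof.* Uniformly in $x$, we have $F(x)=a\,e_we_w^T+O(\gamma)$. Hence $\varepsilon=O(\gamma)$, and the last row of the eigenvalue equation gives $\hat x_w=O(\gamma^{-2})$. For any unit vector $y$ with $y_w=O(\gamma^{-2})$, Eq. (B2) gives
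$$y^TF(x)y=\gamma x_w^2\,[c_0^2-(c^Ty_V)^2]+O(1).$$
Comparing the minimizer $y=\hat x$ with $y=(c,0)$, we obtain $1-(c^T\hat x_V)^2=O(1/(\gamma\delta^2))$. Also $\sqrt a\,\hat x_w=O(\gamma^{-1/2})$. So the coordinate of $\hat x$ tends uniformly to $\xi_c$.

Finally, $f(\hat x)=O(1)$ and $f(x)\geqslant2\gamma^3\delta^2-2p$. Hence $Q=2\varepsilon-f(x)$ and $2\Theta=f(\hat x)-(1-\alpha)f(x)-2\alpha\varepsilon$ are both negative for large $\gamma$. □

Fix such a $\gamma$, with $a>\lambda$.

### 3. Perturbation of the model

There is a bounded open neighborhood $\mathcal V$ of $(A,R)$ in which every pair $(\tilde H,\tilde G)$, with Fock matrix $\tilde F$ and energy $\tilde f$, has the following properties.

(a) There are exactly $K$ stationary points, nondegenerate and of indices $0,\ldots,K-1$. This holds for the model because $A$ has distinct eigenvalues, and it persists under $C^2$-small perturbations of the energy. The point $x^*$ of index $p$ is a strict Aufbau point near $e_0$. Its coordinate satisfies $|\xi^*|<r/2$, and it is the only stationary point with $|\xi|\leqslant r$.

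(b) Lemma B.2 holds with $\eta/2$ in place of $\eta/4$. Moreover, Lemma 3.1 gives $\mathcal T(\xi^*)=\xi^*$, $\Theta(\xi^*)=0$, and $\Theta'(\xi^*)=0$.

(c) For $|x_w|\geqslant\delta$, the type 1 trial points have $Q<0$ and $\Theta<0$, and their coordinates lie in a compact subset of $\xi^*+\beta\,\mathcal U^+$. This follows from Lemma B.3 by compactness, since limits of lowest eigenvectors are lowest eigenvectors.

(d) For $|\xi|\leqslant r$ and $0\leqslant\tau\leqslant1$, the vector $x-\tau\tilde F(x)x$ has coordinate $\xi-\tau V(\xi,\tau)$, where
$$V(\xi^*,\tau)=0,\qquad\|\partial_\xi V-B_a\|\leqslant\eta/2 .$$
Indeed, with $g=\tilde F(x)x$, we have $V=|B_a|^{1/2}(g_\perp-g_0x_\perp/x_0)/(x_0-\tau g_0)$. This vanishes at stationary points. For the model, $g_0=0$ and $V=B_a\xi$.

(e) Every lowest unit eigenvector of $\tilde H-A-e_we_w^T$ has $|x_w|>\delta$.

### 4. Proof of Theorem 5.1

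Put $W_0=A+e_we_w^T$. Let $\kappa\geqslant0$ be the number that Lemma C.1 assigns to the map
$$\mathcal G(D)=R(D)+(\operatorname{tr}D)W_0+\operatorname{tr}(W_0D)I,$$
and let $W=W_0+\kappa I/2$. For $(\tilde H,\tilde G)\in\mathcal V$ and $\nu,\Lambda>0$, consider

$$H=\nu(\tilde H-W-\Lambda I),\qquad G(D)=\nu\,[\tilde G(D)+(\operatorname{tr}D)W+\operatorname{tr}(WD)I]. \tag{B4}$$

On $\Omega$ we have
$$F(x)=\nu\,[\tilde F(x)-(\Lambda-x^TWx)I],\qquad f=\nu(\tilde f-2\Lambda).$$
So the stationary points, their indices, the Aufbau property, the type 1 trials, and the outcomes of the test (1) are those of $(\tilde H,\tilde G)$. The step (2) normalizes the vector

$$x-\tau\tilde F(x)x,\qquad\tau=[\sigma_k/(4\nu)+\Lambda-x^TWx]^{-1}. \tag{B5}$$

Since $\mathcal V$ is bounded, we can fix $\Lambda$ so large that the following hold for all pairs in $\mathcal V$ and all $\nu,\sigma_k>0$:

- $f$ is concave on the unit ball;
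- $0<\tau\leqslant\eta/a$;
- the map (2) is so close to the identity in $C^1(\Omega)$ that its derivative is everywhere invertible.

Apply Lemma C.1 with the negative definite matrix $H_0=A-W-\Lambda I$. It provides $\nu$ and a Gaussian basis whose helium integrals have the form (B4) with $(\tilde H,\tilde G)\in\mathcal V$. For this $\nu$, the pairs (B4) form an open set. We prove (1)–(4) for all of them, which also gives (5).

Assertion (1) follows from (a) and the choice of $\Lambda$.

For (2), property (c) shows that the first trial is accepted and that $\xi^1-\xi^*\in\beta\,\mathcal U^+$. Suppose that $0<|\xi^k-\xi^*|\leqslant C_0\beta=r/2$. By (a) the algorithm does not stop. By (b), (d), Eq. (B5), and Taylor's theorem, the sequence $\xi^k-\xi^*$ then takes a step of kind (i) if the test (1) is passed, and of kind (ii) otherwise. The error bounds hold with $\eta/2$ in place of $\eta$. The numbers $\tau_k$ are bounded away from zero because $\sigma_k$ is bounded. Lemma B.1 gives the convergence.

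Property (e) covers the core Hamiltonian guess. One coordinate of a uniformly distributed point of $\Omega$ has density at most $\sqrt{K/(2\pi)}$, which gives the probability bound.

For (3), note that the argument used only that $\sigma_k$ is positive and bounded. The chart is bi-Lipschitz on bounded sets. So the permitted displacement adds an error $O(\eta_1)|\xi^k-\xi^*|$ to a type 1 step and $O(\eta_1)\tau_k|\xi^k-\xi^*|$ to a type 2 step. For small $\eta_1$ these fit within the remaining margin $\eta/2$. The compactness in (c) covers the first step.

For (4), the iterates from $k=1$ on form an orbit of the single map (2) with $\sigma_{\min}$. Their limit points are stationary, so they belong to a finite set of fixed points of this continuous map. The orbit therefore converges. By Eq. (3) and result (4) of Appendix A, the points $x^1$ that lead to a limit of positive index form a null set. Its preimage under the first step, a local diffeomorphism, is also null. The only other possible limit is the global minimizer.

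For $K=p+3$, delete the coordinate $x_w$ and the second term of Eq. (B2), and take $W_0=A$. Properties (a), (b), and (d) hold as before, and Lemma B.1 applies with $w=0$ and $a=1$. For every sufficiently small $\beta$, the iterates from the open set $\xi^*+\beta\,\mathcal U$ stay within $C_0\beta$ of $\xi^*$ and converge to it. □

## APPENDIX C: CONSTRUCTION OF THE BASIS SET

**Lemma C.1.** *For every self-adjoint linear map $\mathcal G$ on symmetric $K\times K$ matrices there is $\kappa\geqslant0$ with the following property. Given any negative definite $H_0$, there are $\nu>0$ and a Gaussian basis of $K$ functions for helium such that $H/\nu$ is as close as desired to $H_0$, and $G/\nu$ is as close as desired to the map $D\mapsto\mathcal G(D)+\kappa(\operatorname{tr}D)I$.*

*Proof. Step 1. From $G$ to the integrals.* Regard the two-electron integrals as the quadratic form $\mathcal I(D)=\sum(ij|kl)D_{ij}D_{kl}$ on symmetric matrices, with bilinear form $\mathcal I(\cdot,\cdot)$. Writing $x\circ y=(xy^T+yx^T)/2$, we have

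$$y^TG(xx^T)y=2\,\mathcal I(xx^T,yy^T)-\mathcal I(x\circ y). \tag{C1}$$

This formula defines a linear map $\mathcal I\mapsto G$ on all quadratic forms, and the map is injective. Indeed, if $G=0$, then taking $y=x$ gives $\mathcal I(xx^T)=0$ for all $x$. Replacing $x$ by $x+ty$ and taking the coefficient of $t^2$ gives
$$2\,\mathcal I(xx^T,yy^T)+4\,\mathcal I(x\circ y)=0 .$$
Together with Eq. (C1), this gives $\mathcal I(xx^T,yy^T)=0$, and so $\mathcal I=0$. The two spaces have the same dimension, so the map is bijective.

Let $\mathcal I_1$ correspond to $\mathcal G$. By Eq. (C1), the form
$$\mathcal I_0(D)=3(\operatorname{tr}D)^2+2\operatorname{tr}(D^2)$$
corresponds to $D\mapsto5(\operatorname{tr}D)I$.

*Step 2. A sum of squares.* Call a form *admissible* if it is a finite sum $\sum_j[\operatorname{tr}(E_jD)]^2$ with all $E_j$ positive semidefinite. We show that $\mathcal I_1+t\,\mathcal I_0$ is admissible for large $t$.

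The form $(\operatorname{tr}D)^2+2\operatorname{tr}(D^2)$ is admissible. It is the mean of $(z^TDz)^2$ when the entries of $z$ are independent and equal $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$.

Choose $t_1\geqslant0$ so that $\mathcal I_1+2t_1\operatorname{tr}(D^2)$ is positive semidefinite, and write it as $\sum_i[\operatorname{tr}(C_iD)]^2$ with $C_i$ symmetric. For $s\geqslant\|C_i\|$, the form
$$[\operatorname{tr}(C_iD)]^2+s^2(\operatorname{tr}D)^2=\tfrac12\sum_\pm\,[\operatorname{tr}((sI\pm C_i)D)]^2$$
is admissible. Hence $\mathcal I_2=\mathcal I_1+2t_1\operatorname{tr}(D^2)+t_2(\operatorname{tr}D)^2$ is admissible for some $t_2\geqslant0$. For $t=\max\{t_1,t_2\}$,
$$\mathcal I_1+t\,\mathcal I_0=\mathcal I_2+(t-t_1)[(\operatorname{tr}D)^2+2\operatorname{tr}(D^2)]+(2t+t_1-t_2)(\operatorname{tr}D)^2$$
is admissible. Let $E_1,\ldots,E_m$ be its matrices, and put $\kappa=5t$.

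*Step 3. A matrix-valued charge density.* Let $\chi$ be a smooth real function supported in the unit ball, with $\int\chi^2=1$. Put
$$U=\iint\frac{\chi(r)^2\chi(r')^2}{|r-r'|}\,dr\,dr',\qquad U_0=\int\frac{2\chi(r)^2}{|r|}\,dr .$$
For small $\theta>0$, define $\psi_j(r)=l_j^{-3/2}\chi((r-r_j)/l_j)$ and matrices $N_j$ as follows.

| Site | Center $r_j$ | Width $l_j$ | Matrix $N_j$ |
|---|---|---|---|
| $j=0$ | the nucleus | $U_0\theta$ | $-\theta H_0$ |
| $1\leqslant j\leqslant m$ | fixed distinct unit vectors | $U\theta^2$ | $\theta E_j$ |
| $j=m+1$ | $(3/\theta,0,0)$ | $1/\theta$ | $I-\sum_{i\leqslant m}N_i$ |

For small $\theta$ the supports are disjoint and every $N_j$ is positive semidefinite. The function $\varrho=\sum_jN_j\psi_j^2$ satisfies $\int\varrho=I$ and

$$-\int\frac{2\varrho(r)}{|r|}\,dr=H_0+O(\theta), \tag{C2}$$

$$\iint\frac{\operatorname{tr}[\varrho(r)D]\,\operatorname{tr}[\varrho(r')D]}{|r-r'|}\,dr\,dr'=\sum_{j=1}^m[\operatorname{tr}(E_jD)]^2+O(\theta)\|D\|^2. \tag{C3}$$

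Site $0$ contributes exactly $H_0$ to Eq. (C2), and each other site contributes $O(\theta)$. The self-interactions of sites $1,\ldots,m$ give exactly the sum in Eq. (C3). The self-interactions of sites $0$ and $m+1$, and all interactions between different sites, are $O(\theta)$. Fix $\theta$ so that the errors are as small as required.

*Step 4. The functions.* With $r^{(1)}$ the first coordinate of $r$, put
$$g_i(r)=\sum_j\psi_j(r)\sum_{k=1}^K(N_j^{1/2})_{ik}\,\sqrt2\cos(k\omega r^{(1)}).$$
The products $g_ig_{i'}$ are uniformly bounded and have a common compact support. By the Riemann–Lebesgue lemma, they converge weakly in $L^2$ to $\varrho_{ii'}$ as $\omega\to\infty$.

On compact sets, $1/|r|$ is square integrable and $1/|r-r'|$ is a Hilbert–Schmidt kernel. So the overlap matrix, the nuclear attraction matrix, and the form $\mathcal I$ converge to $I$ and to the left sides of Eqs. (C2) and (C3). Fix a large $\omega$.

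The translates of a Gaussian span a dense subspace of the Sobolev space $H^1(\mathbb R^3)$, because its Fourier transform has no zeros. By Hardy's inequality, all the integrals above are continuous on that space. We may therefore replace the $g_i$ by finite combinations of Gaussians, with an arbitrarily small change in the integrals. The overlap matrix is as close to $I$ as we wish, so orthonormalizing with its inverse square root also changes them arbitrarily little.

Finally, replace $g_i(r)$ by $\nu^{3/2}g_i(\nu r)$. This preserves orthonormality, multiplies the nuclear attraction and two-electron integrals by $\nu$, and multiplies the kinetic integrals by $\nu^2$. For small $\nu$, the kinetic contribution to $H/\nu$ is as small as required. □

---

$^1$ A. C. Vaucher and M. Reiher, *Steering orbital optimization out of local minima and saddle points toward lower energy*, arXiv:1701.00128.

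$^2$ J. Greiner *et al.*, *A reusable library for second-order orbital optimization using the trust region method*, arXiv:2509.13931.

$^3$ J. B. Francisco, J. M. Martínez, and L. Martínez, J. Chem. Phys. **121**, 10863 (2004), DOI 10.1063/1.1814935.

$^4$ R. E. Stanton, J. Chem. Phys. **75**, 5416 (1981).

$^5$ E. Cancès, G. Kemlin, and A. Levitt, SIAM J. Matrix Anal. Appl. **42**, 243 (2021), arXiv:2004.09088.

$^6$ J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, Math. Program. **176**, 311 (2019).

$^7$ L. Lin and M. Lindsey, *Convergence of adaptive compression methods for Hartree–Fock-like equations*, arXiv:1703.05441.

$^8$ A.-A. Muşat and N. Boumal, *A non-autonomous center-stable set theorem for saddle avoidance in optimization*, arXiv:2603.02782.

$^9$ A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804.

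$^{10}$ J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part II*, arXiv:2610.26137.

$^{11}$ D. Liberzon, *Switching in Systems and Control* (Birkhäuser, Boston, 2003).

$^{12}$ W. M. Wonham, IEEE Trans. Autom. Control **12**, 660 (1967).

$^{13}$ B. O'Gorman, S. Irani, J. Whitfield, and B. Fefferman, *Electronic structure in a fixed basis is QMA-complete*, arXiv:2103.08215.

$^{14}$ M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics Vol. 583 (Springer, Berlin, 1977).
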